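\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hR}{\widehat R}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Annealed Greedy Alignment Attains the Optimal Advantage\\ of Online over Offline Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy RLHF fits a reward model, tilts a reference policy toward it, and collects new comparisons from the tilted policy. For general reward classes, its known guarantees are exponential in the inverse KL coefficient $\eta$ and show no benefit from on-policy data. We prove that one change, halving the KL coefficient at regular intervals, makes greedy RLHF statistically optimal. Suppose the reward class has covering number $N$ and the reference policy produces an $\eps$-optimal response with probability at least $1/C$. Annealed greedy RLHF, with likelihood ratios capped at $C$, reaches temperature-zero regret $O(\eps)$ after $\widetilde O(H_\eps\log N/\eps)$ comparisons. Here $H_\eps\le C/\eps$ is a weighted sum of inverse reward gaps that the learner need not know. For every value of $H_\eps$, no interactive learner has a better worst-case guarantee, up to logarithms. Every offline design needs $\widetilde\Omega(C\log N/\eps^2)$ comparisons, which is worse by a factor of up to $1/\eps$. We prove the corresponding results for KL-regularized regret, and a second schedule gives optimal $\widetilde O(\sqrt{CT\log N})$ regret on the responses shown during training. No margin, linear structure or eluder dimension is needed. With a uniform reference the cap is inactive, and the first schedule has no tuning parameter.
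\end{abstract}

\section{Introduction}

Iterative alignment alternates between fitting a reward model to comparisons and sampling new responses from a KL-regularized policy for that model \citep{ouyang}. The procedure is \emph{greedy}: it treats the fitted reward as correct and makes no attempt to explore. It nevertheless works well, and on-policy variants often outperform training on a fixed log \citep[see][]{kim}.

Theory for general reward classes accounts for only part of this. \citet{wu} and \citet{wang} prove polylogarithmic KL-regularized regret for greedy sampling. \citet{kang} scores only the top-ranked response and proves bounded \emph{temperature-zero regret} when every reward in the class has a margin. All three arguments use the fact that a tilted policy stays within a factor $e^{O(\eta)}$ of the reference, where $1/\eta$ is the KL coefficient. Their bounds are therefore exponential in $\eta$. They also treat on-policy data as a degraded substitute for reference data: Kang's online exponent is worse than his offline one. This leaves the main question unanswered:
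\emph{How much can on-policy feedback save over an offline log, and does greedy alignment collect that saving?}

We determine the saving and show that greedy alignment collects all of it, up to logarithms, if $\eta$ is doubled at regular intervals. The mechanism is as follows. A fit that is accurate at scale $1/\eta$ steers comparisons away from responses that are much worse than $1/\eta$ below the best. The remaining responses are compared more often, so the next fit is accurate at scale $1/(2\eta)$. The difficulty is that a general fit is accurate only on average. At every scale, some good responses are wrongly suppressed and may never be sampled again. We show that these losses do not compound across scales.

\paragraph{Main contributions.}
Let $C$ measure how well the reference covers near-optimal responses, and let $H_\eps$ be $C$ times the mean inverse reward gap under the reference, with gaps floored at $\eps$.
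\begin{itemize}[leftmargin=*]
\item \textbf{Gap-adaptive accuracy.} One run of annealed greedy RLHF gives temperature-zero regret $O(\eps)+\widetilde O(H_\eps\log N/T)$ and KL-regularized regret $\widetilde O(H_{1/\eta}\log N/T)$, simultaneously for all $\eps$ and $\eta$ at which the reference has coverage $C$ (Theorem~\ref{thm:main}).
\item \textbf{Optimal regret during training.} With geometrically growing stages, the sampled responses have cumulative regret $\widetilde O(\sqrt{CT\log N})$ (Theorem~\ref{thm:cum}).
\item \textbf{Matching lower bounds.} Active exploration cannot improve these rates, and offline designs cannot exploit a small $H_\eps$ (Theorem~\ref{thm:lower}). Without annealing, greedy RLHF can stall for $e^{\Omega(\eta)}$ rounds (Proposition~\ref{prop:freeze}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{\textbf{Worst-case rates at given $C$, $H$ and $N$, up to logarithms.} The complexity $H_\eps$ ranges from $\max\{C,1/\eps\}$ to $C/\eps$. Section~\ref{sec:lower} gives the parameter ranges of the lower bounds.}
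\medskip
\begin{tabular}{lccc}
\toprule
& \shortstack{Any offline learner\\(lower bound)} & \shortstack{Any interactive learner\\(lower bound)} & \shortstack{\textbf{Annealed greedy}\\\textbf{(upper bound)}}\\
\midrule
Comparisons for regret $O(\eps)$ & $C\log N/\eps^2$ & $H_\eps\log N/\eps$ & $H_\eps\log N/\eps$\\
Final KL-regularized regret & $\eta C\log N/T$ & $H_{1/\eta}\log N/T$ & $H_{1/\eta}\log N/T$\\
Cumulative sampled regret & -- & $\sqrt{CT\log N}$ & $\sqrt{CT\log N}$\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier results are those of \citet{kim}, who prove that on-policy training improves coverage for linear softmax policies, and \citet{attias}, who prove $\sqrt T$ regret for bonus-free policy optimization with finitely many actions and scalar rewards. Section~\ref{sec:setup} describes the procedure and Section~\ref{sec:results} states the results. Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:proofs} contains all proofs.

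\section{Setup and annealed greedy alignment}\label{sec:setup}

Prompts $x\in\cX$ are drawn independently from an unknown law $d_0$. Responses lie in a countable set $\cA$, such as the set of token sequences. The reference policy $\pi_0(\cdot\mid x)$ has support $S_x$. The learner has a class $\cF$ of measurable rewards $R:\cX\times\cA\to[0,1]$, and all selections below are taken to be measurable. Given a slate $\mathbf a=(a_1,\dots,a_K)$ with $K\ge2$, the preferred index is drawn from $P_{R^\star}$, where $R^\star$ is the true reward and
\[
P_R(y\mid x,\mathbf a)=\frac{e^{R(x,a_y)}}{\sum_{\ell=1}^Ke^{R(x,a_\ell)}}.
\]
For a measure $p$ and a function $f$ on $\cA$, we write $p[f]=\sum_ap(a)f(a)$. The letter $c$ denotes a universal constant that may change between statements.

\subsection{Reward fitting and the KL-regularized update}

The fit after $t$ rounds is the maximum-likelihood estimate
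\[
\hR_t\in\argmax_{R\in\cF}\sum_{s\le t}\log P_R(y_s\mid x_s,\mathbf a_s).
\]
Fix $C\ge2$, and let $\Pi_C(x)$ be the set of distributions $p$ with $p\le C\pi_0(\cdot\mid x)$. For a \emph{tilt} $\eta\ge0$, define
\begin{equation}\label{eq:tilt}
\pi_{R,\eta}(a\mid x)=\pi_0(a\mid x)\min\bigl\{C,\;e^{\eta R(x,a)}/Z(x)\bigr\},
\end{equation}
where $Z(x)$ makes the total mass one. For $\eta>0$, this policy maximizes $p[R]-\eta^{-1}\KL(p\|\pi_0)$ over $\Pi_C(x)$ (Lemma~\ref{lem:tilt}). Let $\pi_{R,\infty}(\cdot\mid x)$ be any maximizer of $p[R]$ over $\Pi_C(x)$.

The cap $C$ lets us assume coverage of good responses only. If $\pi_0\ge1/C$ on its support, the cap never binds. Then \eqref{eq:tilt} is the usual exponential tilt, $\pi_{R,\infty}$ plays a top-ranked response, and $C$ appears only in the analysis.

\subsection{Annealed greedy online RLHF}

Divide the $T\ge2$ rounds into stages $j=0,\dots,J-1$ of lengths $n_j$. Put $T_j=n_0+\dots+n_{j-1}$ and
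\[
\eta_0=0,\qquad \eta_j=2^j\quad(j\ge1).
\]
In stage $0$ the sampling policy is $\pi_t=\pi_0$. In a round $t$ of stage $j\ge1$ it is $\pi_t=\pi_{\hR,\eta_j}$, where $\hR$ is the most recent fit. All $K$ responses are drawn independently from $\pi_t(\cdot\mid x_t)$. The learner refits at the end of each stage, and may also refit as often as it likes within a stage. The reference never changes. With a refit after every round and an inactive cap, this is the online procedure of \citet{kang}, except that $\eta$ follows a schedule.

\section{Regret analysis of annealed greedy alignment}\label{sec:results}

\subsection{Regret criteria}

Define the gap of a response $a\in S_x$ and the regret of a policy by
\[
\Delta(x,a)=\sup_{b\in S_x}R^\star(x,b)-R^\star(x,a),
\qquad
\cG(\pi)=\EE_{x\sim d_0}\EE_{a\sim\pi(\cdot\mid x)}\Delta(x,a).
\]
The \emph{temperature-zero regret} of a fit $R$ is $\cG(\pi_{R,\infty})$. It is Kang's criterion when the cap is inactive. The \emph{cumulative sampled regret} $\sum_{t\le T}\cG(\pi_t)$ scores the responses that users see during training.

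Let $\pi^\star_\eta\propto\pi_0e^{\eta R^\star}$ be the uncapped maximizer of $\mathcal J_\eta(\pi)=\EE_x\{\pi[R^\star]-\eta^{-1}\KL(\pi\|\pi_0)\}$. The \emph{KL-regularized regret} is
\[
\cG^{\KL}_\eta(\pi)=\mathcal J_\eta(\pi_\eta^\star)-\mathcal J_\eta(\pi)=\eta^{-1}\EE_x\KL\bigl(\pi(\cdot\mid x)\,\|\,\pi^\star_\eta(\cdot\mid x)\bigr).
\]

\subsection{Model class and complexity measure}

\begin{enumerate}[label=(C\arabic*),leftmargin=2.6em]
\item\label{C1} \textbf{Realizable compact class.} The class $\cF$ contains $R^\star$ and is compact in the supremum norm. Let $N$ be the size of a smallest $1/T$-net with centers in $\cF$. For a failure probability $\delta\in(0,1)$, put $D=\log(eN/\delta)$.
\item\label{C2} \textbf{Coverage at level $\eps\in(0,1]$.} For every $x$, $\ \pi_0(\{a:\Delta(x,a)\le\eps\}\mid x)\ge1/C$.
\end{enumerate}
Condition~\ref{C2} concerns the true reward alone. So does our complexity measure,
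\[
H_\eps=C\,\sup_x\ \EE_{a\sim\pi_0(\cdot\mid x)}\Bigl[\frac1{\max\{\Delta(x,a),\eps\}}\Bigr].
\]
Under \ref{C2}, $\max\{C,1/\eps\}\le H_\eps\le C/\eps$. For a uniform reference on $A$ responses and $C=A$, Condition~\ref{C2} holds at every level and $H_\eps=\sup_x\sum_a1/\max\{\Delta(x,a),\eps\}$.

The measure is small when nearly optimal responses are rare under the reference. Suppose that $\pi_0(\Delta\le u\mid x)\le bu$ for all $u\ge\eps$. Then
\begin{equation}\label{eq:rare}
H_\eps=C\sup_x\Bigl(1+\int_\eps^1\frac{\pi_0(\Delta\le u\mid x)}{u^2}\,du\Bigr)\le C\bigl(1+b\log(1/\eps)\bigr).
\end{equation}

\subsection{Gap-adaptive accuracy of the final fit}

The feedback model enters the upper bounds only through the following standard estimate.

\begin{lemma}[In-sample accuracy]\label{lem:mle}
Assume \ref{C1}. With probability at least $1-\delta$, for every $t\le T$,
\[
\sum_{s\le t}\EE_x\Var_{\pi_s(\cdot\mid x)}(\hR_t-R^\star)\le90D.
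\]
\end{lemma}

Assume \ref{C2} at level $\eps$. Fix a prompt, drop it from the notation, and write $\mu=\pi_0(\cdot\mid x)$. Let $h=\mu(\cdot\mid\Delta\le\eps)$, which belongs to $\Pi_C$. Comparisons identify rewards only up to a constant, so we let $f_R$ be $R-R^\star$ minus its smallest median under $h$. For $j\ge1$, define
\[
w_j=\max\{\Delta,2^{-j}\},\qquad
\psi_j(R)=\min\Bigl\{|f_R|,\ \frac{f_R^2}{w_j}\Bigr\},\qquad
\Phi_j(R)=\sup_{p\in\Pi_C}p[\psi_j(R)].
\]
The potential $\Phi_j$ tolerates larger errors on worse responses. It is also linear in large errors, which limits the cost of a wrongly suppressed response.\footnote{It is measurable in $x$, because $\sup_{p\in\Pi_C}p[\psi]=\inf_{u\in\mathbb Q}\{u+C\mu[(\psi-u)_+]\}$.} Finally, put
\[
C_i=C\,\mu\bigl[e^{-\eta_i\Delta/2}\bigr]\le C.
\]
This is the coverage that an ideal learner would have if it tilted the \emph{true} reward by $\eta_i/2$. The next lemma says that the greedy learner has the same coverage, outside an exceptional set controlled by $\Phi_i$.

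\begin{lemma}[Accuracy yields improved coverage]\label{lem:cover}
Let $i\ge1$ satisfy $2^i\le1/\eps$, let $R_i\in\cF$, and put $p_i=\pi_{R_i,2^i}(\cdot\mid x)$. There is a set $G_i\subseteq\{\Delta\le2^{-i}\}$ such that, for all $p\in\Pi_C$ and $R\in\cF$,
\begin{align}
p\bigl(\{\Delta\le2^{-i}\}\setminus G_i\bigr)&\le8\cdot2^i\,\Phi_i(R_i),\label{eq:lost}\\
p\bigl[f_R^2\one_{G_i}\bigr]&\le200\,C_i\Var_{p_i}(f_R).\label{eq:transfer}
\end{align}
Inequality \eqref{eq:transfer} also holds for $i=0$, with $p_0=\mu$ and $G_0=S_x$.
\end{lemma}

\begin{lemma}[Errors do not compound across scales]\label{lem:scales}
Assume \ref{C1} and \ref{C2} at level $\eps$. Let $1\le j\le J$ satisfy $2^{j-1}\le1/\eps$, and put
\[
\lambda=\max_{i<j}\ \sup_x\ \frac{2^iC_i(x)}{n_i}.
\]
On the event of Lemma~\ref{lem:mle}, every fit $\hR_t$ with $T_j\le t\le T$ satisfies $\EE_x\Phi_j(\hR_t)\le c\,j\lambda D$.
\end{lemma}

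Each of the products $2^iC_i$ above is at most $H_\eps$. This suggests giving all stages the same length.

\begin{theorem}[Gap-adaptive accuracy of greedy RLHF]\label{thm:main}
Assume \ref{C1}. Use $J=\lceil\log_2T\rceil$ stages, each of length at least $\lfloor T/J\rfloor$. With probability at least $1-\delta$, the following hold simultaneously.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For every level $\eps$ at which \ref{C2} holds,
\[
\cG(\pi_{\hR_T,\infty})\le6\eps+c\,\frac{H_\eps D\log^2T}{T}.
\]
If no gap $\Delta(x,a)$ lies in $(0,\eps]$, the term $6\eps$ can be dropped.
\item For every $\eta\ge1$ with $\pi^\star_\eta\le\frac C2\pi_0$,
\[
\cG^{\KL}_\eta(\pi_{\hR_T,\eta})\le c\,\frac{H_{1/\eta}D\log^2T\,\log(CT)}{T}.
\]
\end{enumerate}
\end{theorem}

The schedule depends only on $T$. By part (a), $\widetilde O(H_\eps D/\eps)$ comparisons give regret at most $7\eps$. In the setting of \eqref{eq:rare} with constant $b$, this is $\widetilde O(CD/\eps)$. For a uniform reference under which all but $O(1)$ responses have gap $\Omega(1)$ at each prompt, it is $\widetilde O(D/\eps^2+CD/\eps)$, so coverage leaves the leading term as $\eps\to0$. In that example the rate in (b) is $\widetilde O((\eta+C)D/T)$.

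The proofs give three further facts.
\begin{itemize}[leftmargin=*]
\item They work prompt by prompt. A set of prompts of probability $\xi$ can be exempted from the coverage conditions and from the supremum in $H_\eps$, at an additive cost of at most $2\xi$.
\item Part (b) uses only the stages with $\eta_j\le\eta$, so the tilt can be held at its target once it gets there.
\item Any feedback model and estimator that satisfy Lemma~\ref{lem:mle}, up to its constant, may be used. An example is least squares on bounded scalar rewards over a finite class \citep[see][Section 2]{attias}. The results thus also apply to Boltzmann exploration in contextual bandits.
\end{itemize}

\subsection{Cumulative regret of the sampled responses}

Equal stages spend many rounds at a small tilt. To protect the users who give feedback, we let the stage length grow with the tilt.

\begin{theorem}[Regret during training]\label{thm:cum}
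Assume \ref{C1}. Let $n_j=2^j\lceil\sqrt{CDT}\rceil$, with the last stage cut off at round $T$. With probability at least $1-\delta$, for every level $\eps$ at which \ref{C2} holds,
\[
\sum_{t=1}^T\cG(\pi_t)\le6\eps T+c\sqrt{CDT}\,\log T\,\log(eC).
\]
The first term vanishes if optimal responses have reference probability at least $1/C$ at every prompt.
\end{theorem}

\subsection{Lower bounds for interactive, offline and unannealed learning}\label{sec:lower}

Take $K=2$. An \emph{interactive} learner may choose each slate by any rule that uses the history and the current prompt. An \emph{offline} learner chooses all slates without seeing any label. It may use its knowledge of $\cF$ and need not sample from $\pi_0$. Either learner may output any policy.

Fix integers $k\ge1$ and $2\le m\le A$ with $m$ dividing $A$, and numbers $\theta\in(0,1]$ and $\gamma\in(0,1/2]$. The reference is uniform on $A$ responses, which are partitioned into blocks of size $m$. Prompts $1,\dots,k$ have probability $\theta/k$ each, and prompt $0$ has probability $1-\theta$. For $v\in\{1,\dots,A\}^k$, put $v_0=1$ and
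\begin{equation}\label{eq:family}
R_v(x,a)=\tfrac12\one\{a\text{ is in the block of }v_x\}+\gamma\one\{a=v_x\}.
\end{equation}
This class has $\log|\cF|=k\log A$. With $C=A$, every member has $H_\eps\le m/\eps+2A$. In the next two statements, $R^\star=R_v$ for a uniformly random $v$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $M=m$ for an interactive learner and $M=A$ for an offline learner. If $T\theta\gamma^2\le kM/2$, then the policy $\widehat\pi$ output after $T$ comparisons satisfies
\[
\EE\,\cG(\widehat\pi)\ge\frac{\theta\gamma}4,
\qquad\text{and}\qquad
\EE\,\cG^{\KL}_\eta(\widehat\pi)\ge\frac{\theta}{32\eta}\quad\text{for all }\eta\ge\frac{\log(8A)}\gamma.
\]
\end{theorem}

Three choices of the parameters give the rows of Table~1.

\emph{Temperature-zero regret.} Let $\eps\le1/16$, $\theta=1$ and $\gamma=8\eps$. Expected regret $\eps$ then requires $T>kM/(128\eps^2)$. If $m\ge A\eps$, then $m/(8\eps)\le H_\eps\le3m/\eps$, so interactive learners need $\Omega(kH_\eps/\eps)$ comparisons. As $A$ and $m$ range over powers of two, this covers every feasible pair $(C,H_\eps)$ up to constants. Offline learners need $\Omega(kC/\eps^2)$ comparisons for every $m$. For example, when $m=2$ and $A\asymp1/\eps$, greedy RLHF uses $\widetilde O(k/\eps^2)$ comparisons, while every offline design needs $\Omega(k/\eps^3)$.

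\emph{KL-regularized regret.} Let $\eta\ge2\log(8A)$ and $T\ge kM\eta^2$. Taking $\gamma=\log(8A)/\eta$ and $\theta=kM/(2T\gamma^2)$ gives the lower bound $\eta kM/(64T\log^2(8A))$. For interactive learners and $m\ge A/\eta$, this matches Theorem~\ref{thm:main}(b), applied with $C=2A$.

\emph{Cumulative regret.} Let $m=A$, $\theta=1$, $T\ge2kA$ and $\gamma=\sqrt{kA/(2T)}$. Applying the theorem to each $\pi_t$ gives $\sum_t\EE\,\cG(\pi_t)\ge\sqrt{kAT/32}$.

\medskip
The same family shows that moving to a large tilt in one step can make all later feedback useless.

\begin{proposition}[Without annealing, the fit freezes]\label{prop:freeze}
Run greedy RLHF on the family \eqref{eq:family} with $C=A$, breaking likelihood ties by a fixed order. Suppose it samples from $\pi_0$ for $n\ge1$ rounds and uses tilts of at least $\eta$ afterwards. If $n\theta\gamma^2\le kA/2$ and $\eta\gamma\ge\log(16AT)$, then $\EE\,\cG(\pi_{\hR_t,\infty})\ge\theta\gamma/8$ for all $n\le t\le T$.
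\end{proposition}

The fixed-tilt procedure of \citet{kang} is the case $n=1$. Take $A=m=2$, $k=1$, $\theta=1$ and $\gamma=1/2$. This class meets his compactness and margin conditions, yet the temperature-zero regret stays at least $1/16$ for $\lfloor e^{\eta/2}/32\rfloor$ rounds. The constant in his $O(1)$ bound is therefore necessarily exponential in $\eta$.

\section{Conclusion}

On-policy feedback lowers the worst-case cost of alignment from $C\log N/\eps^2$ comparisons to $H_\eps\log N/\eps$, up to logarithms. Greedy RLHF achieves the lower cost without estimating gaps or uncertainty, provided that its KL penalty is relaxed gradually.

Our optimality claims are worst-case over problems with given $C$, $H_\eps$ and $N$; a particular structured class may admit faster methods. We assume realizability and exact optimization. The cap $C$ must be chosen when the reference has very rare responses. For rewards in $[0,B]$, rescaling gives the same theorems with the usual Bradley--Terry factor $e^{O(B)}$, which enters through Lemma~\ref{lem:mle}. Finally, our KL-regularized bound concerns the final policy. We do not claim logarithmic cumulative KL-regularized regret with polynomial constants.

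\appendix

\section{Related works}\label{app:related}

\paragraph{Greedy alignment.}
\citet{wu} and \citet{wang} bound cumulative KL-regularized regret at a fixed tilt, with one response of each pair drawn from the reference. \citet{kang} draws the whole slate on-policy, as we do. These bounds are exponential in $\eta$. \citet{lee} analyze greedy sampling for generalized bilinear preferences under a feature-coverage condition. We allow arbitrary compact reward classes and place no condition on features.

\paragraph{Coverage improvement.}
The principle that on-policy updates improve the coverage of later data was formulated by \citet{kim}. Their separation between on-policy and offline DPO concerns linear softmax policies, and it uses a nondegenerate feature covariance and coverage over a ball of parameters. Earlier, \citet{zhao} obtained additive dependence on coverage for a two-stage sampler, under a condition that bounds pointwise errors by mean-square errors. In both settings a good fit is accurate everywhere. Lemmas~\ref{lem:cover} and~\ref{lem:scales} dispense with this property.

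\paragraph{Policy optimization without bonuses.}
\citet{attias} prove $\widetilde O(\sqrt{AT\log|\cF|})$ regret with $A$ actions and scalar rewards. They treat exponential weights on the sum of past fits, and a batched variant that mixes Boltzmann policies over many temperatures. Their insight that gradual updates preserve enough historical coverage is the closest precedent for Theorem~\ref{thm:cum}. That theorem uses one tilt at a time, learns from comparisons, and replaces $A$ by coverage of good responses. Their bounds do not adapt to gaps as Theorem~\ref{thm:main} does. \citet{huang} show that policy gradient with a fixed reference can lose coverage, and that resetting the reference gives polynomial sample and gradient complexity for linear softmax policies. They account for the cost of optimization, which we do not.

\paragraph{Boltzmann exploration and elimination.}
\citet{cesa} show that Boltzmann exploration can have linear regret when $\eta_t>2\log t$ for all $t$. Proposition~\ref{prop:freeze} uses the same lock-in effect. Our schedules avoid it because they begin at tilt zero and depend on the horizon. \citet{overman} study annealed softmax in Bayesian bandits with many near-optimal arms. Equal budgets over logarithmically many stages come from sequential halving \citep{karnin}, and induction over epochs with a gap-dependent error tolerance appears in \citet{falcon}. Bounded-density benchmarks are used by \citet{zhu}. Other instance-dependent guarantees for contextual bandits use explicit exploration and different complexity measures \citep{foster,li,krish}.

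\section{Proofs for Section~\ref{sec:results}}\label{app:proofs}

\subsection{Basic technical lemmas}

In the first two lemmas the prompt is fixed, and all functions are restricted to $S_x$.

\begin{lemma}[Optimality of the capped tilt]\label{lem:tilt}
Let $\eta>0$ and $p=\pi_{R,\eta}(\cdot\mid x)$. For every $q\in\Pi_C$,
\[
p[R]-\eta^{-1}\KL(p\|\mu)\ge q[R]-\eta^{-1}\KL(q\|\mu).
\]
In particular, $p[R]\ge q[R]-\eta^{-1}\log C$.
\end{lemma}

\begin{proof}
The total mass in \eqref{eq:tilt} is continuous in $Z$ and decreases from $C$ to $0$, so a normalizer exists. Write $\log(p/\mu)=\eta R-\log Z-\zeta$, where $\zeta\ge0$ vanishes unless $p=C\mu$. Since $q\le C\mu$, we have $(q-p)[\zeta]\le0$. Hence
\[
\KL(q\|\mu)-\KL(p\|\mu)=\KL(q\|p)+(q-p)[\log(p/\mu)]\ge\eta\,(q-p)[R].
\]
The last claim follows from $\KL(p\|\mu)\ge0$ and $\KL(q\|\mu)\le\log C$.
\end{proof}

\begin{lemma}[From the potential to regret]\label{lem:convert}
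Assume \ref{C2} at level $\eps$. Let $R\in\cF$, $j\ge1$, $r=2^{-j}$ and $\Phi=\Phi_j(R)$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $p\in\Pi_C$ and $p[R]\ge h[R]-\alpha$ with $\alpha\ge0$, then $p[\Delta]\le3(\eps+\alpha+r+\Phi)$.
\item If $r\le\eps$, no gap lies in $(0,\eps]$, and $p=\pi_{R,\infty}(\cdot\mid x)$, then $p[\Delta]\le4\Phi$.
\item Let $p=\pi_{R,\eta}(\cdot\mid x)$, $q=\pi^\star_\eta(\cdot\mid x)$ and $L=2\log(CT)$. If $q\in\Pi_C$ and $r\le L/\eta$, then
\[
\eta^{-1}\KL(p\|q)\le\min\bigl\{2,\ (8L+12)\Phi+1/(\eta T)\bigr\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f=f_R$, $w=w_j$ and $\psi=\psi_j(R)$. Note that $R$ and $f-\Delta$ differ by a constant. Checking the cases $|f|\le w$ and $|f|>w$ gives
\begin{equation}\label{eq:pointwise}
|f|\le w/4+\psi,\qquad |f|\le\sqrt{w\psi}+\psi.
\end{equation}

(i) The hypothesis reads $p[\Delta]\le h[\Delta]+\alpha+(p-h)[f]$. By \eqref{eq:pointwise} and $w\le\Delta+r$,
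\[
(p-h)[f]\le\tfrac14\bigl(p[\Delta]+h[\Delta]\bigr)+\tfrac r2+2\Phi.
\]
Rearrange and use $h[\Delta]\le\eps$.

(ii) Let $s=p(\Delta>0)$, so that $rs\le p[\Delta]$. Here $C\mu(\Delta=0)\ge1$. There is therefore a measure $\nu$ of mass $s$ on $\{\Delta=0\}$ such that $q=p\one_{\{\Delta=0\}}+\nu$ lies in $\Pi_C$. We have $w=\Delta$ on $\{\Delta>0\}$ and $w=r$ on $\{\Delta=0\}$. Since $p[R]\ge q[R]$,
\[
p[\Delta]\le(p-q)[f]\le p\bigl[|f|\one_{\{\Delta>0\}}\bigr]+\nu[|f|]
\le\tfrac14p[\Delta]+\tfrac14rs+2\Phi\le\tfrac12p[\Delta]+2\Phi.
\]

(iii) Put $g=\eta^{-1}\KL(p\|q)$. This is the difference between the regularized values of $q$ and $p$ under $R^\star$. By Lemma~\ref{lem:tilt}, the same difference under $R$ is at most zero. Thus $g\le(p-q)[R-R^\star]=(p-q)[f]$, which gives $g\le2$. By \eqref{eq:pointwise},
\begin{equation}\label{eq:g}
g\le\sum_a|p-q|\sqrt{w\psi}+2\Phi.
\end{equation}
Let $E=\{\eta\Delta>L\}$. Outside $E$ we have $w\le L/\eta$. Moreover,
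\[
\sum_a\frac{(p-q)^2}{p+q}\le2\sum_a(\sqrt p-\sqrt q)^2\le2\eta g,
\qquad (p+q)[\psi]\le2\Phi.
\]
By Cauchy--Schwarz, the terms of the sum in \eqref{eq:g} outside $E$ total at most $2\sqrt{Lg\Phi}\le g/4+4L\Phi$.

On $E$ we have $w=\Delta$. Since $q\propto\mu e^{-\eta\Delta}$, $q\le C\mu$ and $\inf\Delta=0$, it follows that $q\le C\mu e^{-\eta\Delta}$. The function $\varphi=\frac12\eta\Delta\one_E$ therefore satisfies $q[e^\varphi]\le1+Ce^{-L/2}=1+1/T$. Apply the variational inequality $p'[\varphi]\le\KL(p'\|q)+\log q[e^\varphi]$ to $p'=p$ and to $p'=q$. This gives $(p+q)[\Delta\one_E]\le2g+4/(\eta T)$. By Cauchy--Schwarz, the terms in $E$ total at most
\[
2\sqrt{\Phi\,\bigl(g+2/(\eta T)\bigr)}\le g/4+1/(2\eta T)+4\Phi.
\]
Substituting both bounds into \eqref{eq:g} and rearranging proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mle}]
We use the standard Hellinger argument for maximum likelihood \citep{zhang}. For $R$ in the net, let $b_s(R)$ be the expectation of
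\[
\tfrac12\sum_{y=1}^K\Bigl(\sqrt{P_R(y\mid x,\mathbf a)}-\sqrt{P_{R^\star}(y\mid x,\mathbf a)}\Bigr)^2
\]
over $x\sim d_0$ and $\mathbf a\sim\pi_s(\cdot\mid x)^{\otimes K}$. Given the past, the square root of the round-$s$ likelihood ratio has mean $1-b_s(R)\le e^{-b_s(R)}$. Hence
\[
W_t(R)=\prod_{s\le t}e^{b_s(R)}\sqrt{\frac{P_R(y_s\mid x_s,\mathbf a_s)}{P_{R^\star}(y_s\mid x_s,\mathbf a_s)}}
\]
is a nonnegative supermartingale with $W_0=1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ we have $W_t(R)\le N/\delta$ for all $t$ and all $R$ in the net.

Choose $R$ in the net within $1/T$ of $\hR_t$. Each log-probability is $2$-Lipschitz in the supremum norm, and $\hR_t$ has likelihood at least that of $R^\star$. The log-likelihood ratio of $R$ to $R^\star$ over $t$ rounds is thus at least $-2$. It follows that $\sum_{s\le t}b_s(R)\le\log(N/\delta)+1=D$.

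All choice probabilities are at least $1/(eK)$, and $|\sqrt z-\sqrt{z'}|\ge\frac12\sqrt{\min\{z,z'\}}\,|\log(z/z')|$. Put $u_y=(R-R^\star)(x,a_y)$, and let $\bar u$ be the slate average. The log-ratio of the two choice probabilities at $y$ is $u_y$ minus a term that does not depend on $y$. Therefore
\[
b_s(R)\ge\frac1{8eK}\,\EE\sum_y(u_y-\bar u)^2=\frac{K-1}{8eK}\,\EE_x\Var_{\pi_s}(R-R^\star)\ge\frac1{16e}\EE_x\Var_{\pi_s}(R-R^\star).
\]
Finally, $\Var(\hR_t-R^\star)\le2\Var(R-R^\star)+2/T^2$. The sum in the lemma is thus at most $32eD+2\le90D$.
\end{proof}

\subsection{Proofs of the structural lemmas and upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Write $\eta=2^i$, $f=f_{R_i}$ and $\Phi=\Phi_i(R_i)$. If $\eta\Phi>1/8$, take $G_i=\emptyset$; both inequalities are then trivial. Suppose that $\eta\Phi\le1/8$, and put
\[
G_i=\{\Delta\le1/\eta,\ f\ge-1/\eta\}.
\]
On $\{\Delta\le1/\eta\}\setminus G_i$ we have $\psi_i(R_i)=|f|>1/\eta$. This set therefore has mass at most $\eta\Phi$ under every $p\in\Pi_C$, which proves \eqref{eq:lost}. Since $h\in\Pi_C$ is supported on $\{\Delta\le1/\eta\}$, we also get $h(G_i)\ge7/8$.

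We next bound $p_i$ from below on $G_i$. For some $Z>0$,
\[
p_i=\mu\min\{C,\ e^{\eta(f-\Delta)}/Z\}.
\]
On $\{f>w_i/2\}$ we have $\psi_i(R_i)\ge w_i/4\ge1/(4\eta)$. As $p_i\in\Pi_C$, this set has $p_i$-mass at most $4\eta\Phi\le1/2$. On its complement, $\eta(f-\Delta)\le1/2-\eta\Delta/2$. Hence
\[
\frac12\le\frac{e^{1/2}\mu[e^{-\eta\Delta/2}]}Z=\frac{e^{1/2}C_i}{CZ}.
\]
On $G_i$ we have $\eta(f-\Delta)\ge-2$, so $e^{\eta(f-\Delta)}/Z\ge C/(2e^{5/2}C_i)\ge C/(25C_i)$. Condition~\ref{C2} and $\eta\eps\le1$ give $C_i\ge e^{-1/2}$, so also $C\ge C/(25C_i)$. We have shown that
\begin{equation}\label{eq:dom}
C\mu\le25\,C_i\,p_i\ \text{ on }G_i,\qquad h(G_i)\ge7/8.
\end{equation}
Both statements also hold for $i=0$, because $C_0=C$.

It remains to derive \eqref{eq:transfer} from \eqref{eq:dom}. Let $R\in\cF$, $\bar f=p_i[f_R]$ and $V=\Var_{p_i}(f_R)$. For every $p\in\Pi_C$,
\[
p\bigl[(f_R-\bar f)^2\one_{G_i}\bigr]\le25\,C_iV.
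\]
Zero is a median of $f_R$ under $h$. Each of the sets $G_i\cap\{f_R\le0\}$ and $G_i\cap\{f_R\ge0\}$ thus has $h$-mass at least $3/8$. On one of them, $|f_R-\bar f|\ge|\bar f|$. Taking $p=h$ gives $\bar f^2\le\frac83\cdot25\,C_iV$. Consequently, for every $p\in\Pi_C$,
\[
p\bigl[f_R^2\one_{G_i}\bigr]\le50\,C_iV+2\bar f^2\le200\,C_iV.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
Fix a history in the event of Lemma~\ref{lem:mle}. For $1\le\ell\le j$, let $\phi_\ell$ be the largest value of $\EE_x\Phi_\ell(\hR_t)$ over the fits with $T_\ell\le t\le T$. Put $u=36000\lambda D$. We prove by induction that $\phi_\ell\le4\ell u$.

Fix $\ell$ and a fit $R=\hR_t$ with $t\ge T_\ell$. For each $i<\ell$, draw a uniformly random round $\tau_i$ of stage $i$, independently of $x\sim d_0$. Put $p_i=\pi_{\tau_i}(\cdot\mid x)$. For $i\ge1$, let $R_i$ be the fit used in round $\tau_i$. It was trained on at least $T_i$ rounds, so $\EE_{x,\tau}\Phi_i(R_i)\le\phi_i$. Take $G_i$ from Lemma~\ref{lem:cover}, and for $i\ge1$ put $B_i=\{\Delta\le2^{-i}\}\setminus G_i$.

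We claim that, at every response,
\begin{equation}\label{eq:split}
\psi_\ell(R)\le\sum_{i=0}^{\ell-1}2^{i+1}f_R^2\one_{G_i}+\sum_{i=1}^{\ell-1}|f_R|\one_{G_{i-1}\cap B_i}.
\end{equation}
Given $a$, let $i$ be the largest index below $\ell$ with $a\in G_i$; it exists because $G_0=S_x$. If $i=\ell-1$ or $\Delta(a)>2^{-i-1}$, then $w_\ell(a)\ge2^{-i-1}$, and the first sum bounds $f_R^2/w_\ell$. Otherwise $i+1\le\ell-1$ and $a\in G_i\cap B_{i+1}$, and the second sum bounds $|f_R|$. This proves \eqref{eq:split}.

Put $U=400\sum_{i<\ell}2^iC_i\Var_{p_i}(f_R)$, and integrate \eqref{eq:split} against any $p\in\Pi_C$. By \eqref{eq:transfer}, the first sum contributes at most $U$. By Cauchy--Schwarz, \eqref{eq:lost} and \eqref{eq:transfer}, the second contributes at most
\begin{align*}
\sum_{i=1}^{\ell-1}\sqrt{p(B_i)\,p[f_R^2\one_{G_{i-1}}]}
&\le\sum_{i=1}^{\ell-1}\sqrt{8\Phi_i(R_i)\cdot400\cdot2^{i-1}C_{i-1}\Var_{p_{i-1}}(f_R)}\\
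&\le\Bigl(8U\sum_{i=1}^{\ell-1}\Phi_i(R_i)\Bigr)^{1/2}.
\end{align*}
Neither bound depends on $p$, so their sum bounds $\Phi_\ell(R)$. By the definition of $\lambda$ and Lemma~\ref{lem:mle},
\[
\EE_{x,\tau}U\le400\lambda\sum_{i<\ell}n_i\,\EE_{x,\tau}\Var_{p_i}(f_R)
=400\lambda\sum_{s\le T_\ell}\EE_x\Var_{\pi_s}(\hR_t-R^\star)\le u.
\]
Taking expectations and using Cauchy--Schwarz once more gives
\[
\phi_\ell\le u+\Bigl(8u\sum_{i=1}^{\ell-1}\phi_i\Bigr)^{1/2}.
\]
By the induction hypothesis, which is empty for $\ell=1$, the right side is at most $u+4u\sqrt{\ell(\ell-1)}\le4\ell u$.
\end{proof}

For $\eps\in(0,1]$, let $j_\eps\ge1$ be the integer with $2^{-j_\eps}<\eps\le2^{1-j_\eps}$. The next two proofs take place on the event of Lemma~\ref{lem:mle}, which does not depend on $\eps$ or on the target $\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let \ref{C2} hold at level $\eps$, and suppose first that $j_\eps\le J$. For $1\le i<j_\eps$ we have $2^i\le1/\eps$. Since also $ze^{-z/2}\le1$ for $z\ge0$,
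\[
2^ie^{-2^i\Delta/2}\le\frac1{\max\{\Delta,\eps\}},
\qquad\text{and hence}\qquad 2^iC_i\le H_\eps.
\]
For $i=0$ we have $C_0=C\le H_\eps$. Each stage has length at least $T/(2J)$, so Lemma~\ref{lem:scales} applies with $\lambda\le2JH_\eps/T$. It gives
\begin{equation}\label{eq:final}
\EE_x\Phi_{j_\eps}(\hR_T)\le c\,J^2H_\eps D/T.
\end{equation}
If instead $j_\eps>J$, then $H_\eps\ge1/\eps\ge2^J\ge T$. In that case \eqref{eq:final} holds trivially, because $\Phi_{j_\eps}\le\sup|f_{\hR_T}|\le2$.

Part (a) follows from \eqref{eq:final} and Lemma~\ref{lem:convert}(i) with $\alpha=0$ and $r=2^{-j_\eps}<\eps$. When no gap lies in $(0,\eps]$, use Lemma~\ref{lem:convert}(ii).

For part (b), take $\eps=\min\{1,\log(eC)/\eta\}$. We check \ref{C2}, which is trivial if $\eps=1$. Otherwise, the assumption on $\pi^\star_\eta$ and $\inf\Delta=0$ give
\[
2/C\le\mu[e^{-\eta\Delta}]\le\mu(\Delta\le\eps)+1/(eC),
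\]
so $\mu(\Delta\le\eps)\ge1/C$. We also have $1/\eta\le\eps\le L/\eta$ with $L=2\log(CT)$. Thus $H_\eps\le H_{1/\eta}$, and Lemma~\ref{lem:convert}(iii) applies with $r=2^{-j_\eps}$. Combine it with \eqref{eq:final}. The term $1/(\eta T)$ is absorbed because $\eta$, $D$ and $H_{1/\eta}$ are all at least one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cum}]
Put $n=\lceil\sqrt{CDT}\rceil$. There are $J\le1+\log_2T$ stages, and stage $0$ costs at most $n$. Consider a round $t$ of stage $j\ge1$, and let $\ell=\min\{j,j_\eps\}$. The earlier stages are complete and $C_i\le C$. Lemma~\ref{lem:scales} therefore bounds the mean of $\Phi_\ell$ for the current fit by $cJCD/n$. By Lemma~\ref{lem:tilt}, we may apply Lemma~\ref{lem:convert}(i) with $\alpha=2^{-j}\log C$ and $r=2^{-\ell}\le2^{-j}+\eps$. This gives
\[
\cG(\pi_t)\le6\eps+3\cdot2^{-j}\log(eC)+3cJCD/n.
\]
Stage $j$ has at most $2^jn$ rounds. Summing over all rounds yields
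\[
\sum_{t\le T}\cG(\pi_t)\le n+6\eps T+3Jn\log(eC)+3cJCDT/n,
\]
which is the stated bound. For the last claim, let $\eps\downarrow0$.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the change-of-measure method of \citet{auer} and \citet{agarwal}. Fix a prompt $x\in\{1,\dots,k\}$, and draw $\widehat a\sim\widehat\pi(\cdot\mid x)$. Let $\PP_v$ be the joint law of the data and $\widehat a$ under $R_v$. Let $\mathbb Q_v$ be the same law when the bonus $\gamma$ at prompt $x$ is removed. Write $\EE_v$ for the average over $v$. The law $\mathbb Q_v$ depends on $v_x$ only through its block, so
\[
\EE_v\,\mathbb Q_v(\widehat a=v_x)\le1/m\le1/2.
\]

Let $V_a$ count the rounds with prompt $x$ whose slate contains $a$. Under any of these laws, $\sum_aV_a$ has mean at most $2T\theta/k$. For an interactive learner, average over the $m$ positions of $v_x$ in its block. For an offline learner, the mean of $V_a$ does not depend on the reward, so we may average over all $A$ values of $v_x$. In both cases,
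\[
\EE_v\,\EE_{\mathbb Q_v}V_{v_x}\le\frac{2T\theta}{kM}.
\]
The two label distributions agree except in the rounds counted by $V_{v_x}$, where their logits differ by at most $\gamma$. Their KL divergence there is at most $\gamma^2/8$, because $z\mapsto\log(1+e^z)$ has second derivative at most $1/4$. By the chain rule,
\[
\EE_v\KL(\mathbb Q_v\|\PP_v)\le\frac{T\theta\gamma^2}{4kM}\le\frac18.
\]
Pinsker's and Jensen's inequalities bound the average total variation distance by $1/4$. Hence
\begin{equation}\label{eq:err}
\EE_v\,\PP_v(\widehat a\ne v_x)\ge1/4.
\end{equation}
Every response other than $v_x$ has gap at least $\gamma$. Summing over the $k$ prompts gives the first bound.

If $\eta\gamma\ge\log(8A)$, then $\pi_\eta^\star(a\ne v_x\mid x)\le Ae^{-\eta\gamma}\le1/8$. By \eqref{eq:err}, the expected total variation distance between $\widehat\pi(\cdot\mid x)$ and $\pi^\star_\eta(\cdot\mid x)$ is at least $1/8$. By Pinsker's and Jensen's inequalities, their expected KL divergence is at least $1/32$. Summing over the $k$ prompts gives the second bound.
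\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:freeze}]
The first $n$ rounds form an offline design. By \eqref{eq:err}, at each prompt $x\ge1$ the top response of $\hR_n$ is wrong with probability at least $1/4$.

Every reward in the family ranks one response above all others by at least $\gamma$. After round $n$, a sampled response therefore differs from the top response of the current fit with conditional probability at most $Ae^{-\eta\gamma}\le1/(16T)$. With probability at least $7/8$, every later slate thus consists of two copies of one response. Such a slate multiplies every likelihood by $1/2$. On this event, $\hR_t=\hR_n$ for all $n\le t\le T$.

Consequently, at each prompt $x\ge1$, the top response of $\hR_t$ is wrong with probability at least $1/4-1/8$. Each error costs at least $\gamma$, and these prompts have total probability $\theta$.
\end{proof}

\end{document}
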